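# Volume Growth Decides Entropy Maximization with Depth at Large Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Joudaki, Daneshmand and Bach bound the entropy gap of a deep batch-normalized random network by a quantity that grows with the batch size $n$. We study when this dependence can be removed, for batches larger than a constant multiple of the width $d$. For a class of smooth odd activations $F$ of unit Gaussian variance, the answer is given by the sign of $\kappa=\mathbb E\log|F'(g)|-\frac12$, where $g$ is standard Gaussian. If $\kappa<0$, as for tanh, depth destroys entropy at rate $|\kappa|$, and the gap reaches at least order $n/(d\log d)$. If $\kappa>0$, as for $\sin(\omega x)$ with $\omega\ge\sqrt{2e}$, depth restores entropy at rate $\kappa$ until the gap is bounded. This holds for nearly orthogonal noisy inputs, with depth and batch size up to $e^{cd}$. We also show that the best gap achievable uniformly over all large batch sizes and depths tends to half a nat per coordinate as the width grows. No mixing assumption is used. The lower bounds cover the original model. The upper bounds require noisy inputs and a positive stabilizer in the normalization, which may be arbitrarily small.

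## 1 Introduction

Joudaki, Daneshmand and Bach [1] propose that depth maximizes the differential entropy of hidden representations up to constants. For odd sub-linear activations, and assuming that the layers contract total variation by a factor $\alpha$, they bound the entropy gap per coordinate at depth $\ell$ by

$$O\Big(\alpha^\ell+\frac{n^3\log d}{(1-\alpha)d}\Big)^{1/2}.\tag{1}$$

This bound diverges with the batch size and has the same form for every odd activation. Can the batch size be removed from it?

Other finite-width analyses also concern small batches. The Gram matrix estimates in [2, 3] have errors of order at least $n/\sqrt d$. When $n>d$, the Gram matrix is singular and the representation is not close to a Gaussian matrix. A separate line of work computes the entropy of one sample, given the weights, at fixed depth and infinite width [4, 5]. It does not treat the coupling of samples by batch normalization, or depths that grow with the width.

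We show that at large batch size odd activations split into two classes with opposite behavior.

**Theorem 1 (Informal).** *Let $d$ be large, let $n\ge Cd$, and let the input be fixed data plus Gaussian noise of size $e^{-D}$.*

1. *Suppose the activation is admissible, the inputs are nearly orthogonal and avoid its critical points, and $n,\ell,D\le e^{cd}$. Then, for any fixed $\eta>0$,*
$$\mathrm{Gap}_\ell=(D-\kappa\ell)_+\pm(\eta\ell+C)\qquad\text{while }\ \ell+D\le \frac{cn}{d\log d}.$$
*At greater depths, the gap remains at least $cn/(d\log d)-C$ if $\kappa<0$. If $\kappa>0$, it is bounded from depth about $D/\kappa$ onward.*
2. *Every activation has gap at least $\frac12-\eta$. One fixed odd activation has gap at most $\frac12+\eta$ for all data, all $n\ge Cd$ and all $\ell\ge C+D$.*

*The lower bounds allow any stabilizer $\varepsilon\in[0,1]$. The upper bounds require $\varepsilon>0$.*

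The number $\kappa$ is the mean Lyapunov exponent of a layer, that is, its logarithmic volume growth per coordinate. Such exponents are familiar from random matrix products [6] and recurrent networks [7], and Lyapunov spectra determine the dimension of attractors of random diffeomorphisms [8]. The threshold $\kappa=0$ differs from the edge of chaos [9]. Every activation in our class has $\mathbb EF'(g)^2>1$, and the Gram matrices stay entrywise close to the identity on both sides of the threshold.

Our lower bound adapts the ellipsoid coverings of Douady and Oesterlé [10]. Our upper bound builds on the transversality method for overlapping maps of Peres and Solomyak [11] and Tsujii [12]. The estimates must hold uniformly in $d$, and for $n$ samples that interact at every layer. We handle the interaction by an exact change of variables, which moves the influence of one sample on the batch statistics into the law of the weights.

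## 2 The chain of representations

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|f\|_p$ for the Lebesgue norm of a function. The letter $g$ denotes a standard Gaussian variable. The constants $c,C>0$ may change from line to line, and never depend on $n,d,\ell$ or $D$.

Let $h$ be differential entropy in nats, with $h=-\infty$ for laws without a density. For a random array $Y$ with $m$ entries, put

$$\mathrm{Gap}(Y)=\frac12\log\frac{2\pi e\,\mathbb E\|Y\|_F^2}{m}-\frac{h(Y)}m\ \ge 0.$$

This is the normalized entropy gap of [1] after rescaling $Y$ to unit mean square.

### 2.2 Gaussian matrices

Let $W$ be a $d\times d$ matrix with independent standard Gaussian entries. We use three standard facts:

$$\mathbb Ee^{t\|W\|^2}\le e^{16td}\qquad(0\le t\le 1/8),\tag{G1}$$

$$\mathbb E|\det(W/\sqrt d)|^{-1/2}\le e^{d/4+C\log d}\qquad(d\ge2),\tag{G2}$$

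$$\lim_{t\downarrow0}\lim_{d\to\infty}d^{-1}\mathbb E\log\det(WW^\top/d+tI)=-1.\tag{G3}$$

The first follows by integrating the bound $\mathbb P(\|W\|>2\sqrt d+t)\le e^{-t^2/2}$ [13]. The second holds because $|\det W|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_d$, and $\mathbb E\chi_k^{-1/2}=k^{-1/4}(1+O(1/k))$. The third follows from the Marchenko–Pastur law [14].

### 2.3 Layers

The input is $X_0=\bar X+e^{-D}G\in\mathbb R^{d\times n}$, where $\bar X$ is deterministic, $G$ is standard Gaussian and $D\ge0$. With independent copies $W_\ell$ of $W$, define

$$A_\ell=F(X_\ell)/\sqrt d,\qquad H_{\ell+1}=W_\ell A_\ell,\qquad X_{\ell+1}=N_\varepsilon(H_{\ell+1}).$$

The normalization acts on each row by

$$N_\varepsilon(u)=\frac{u}{\sqrt{(1-\varepsilon)|u|^2/n+\varepsilon}},\qquad N_0(0)=0.$$

The case $\varepsilon=0$ is the normalization used for odd activations in [1]. A positive $\varepsilon$ is the usual stabilizer [15], parametrized to preserve unit variance. The entropy $h(H_\ell)$ includes the randomness of the weights, as in [1].

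For a matrix $A$ with columns $a_j$ and a weight row $w$, put

$$S=AA^\top/n,\qquad s^2=\varepsilon+(1-\varepsilon)w^\top Sw.$$

If $V_\ell$ has rows $w_i/s_i$, then $X_{\ell+1}=V_\ell A_\ell$.

### 2.4 Activations and inputs

**Definition 1.** An odd $C^2$ function $F$ is *admissible* if $|F|,|F'|,|F''|\le M$ for some $M\ge1$, if $\mathbb EF(g)^2=1$, and if the following hold.

- **Stable variance:** $|\mathbb E\,gF(g)F'(g)|<1$.
- **Nondegeneracy:** $F'(0)\ne0$. The number of solutions of $F(x)=y$ in a unit interval is uniformly bounded. For each $c>0$, there is $\theta>0$ with $\int|F'|^{-\theta}e^{-cx^2}dx<\infty$.

Its *volume exponent* is $\kappa=\mathbb E\log|F'(g)|-\frac12$.

When $\varepsilon=0$, multiplying $F$ by a positive constant does not change the gap. Every admissible activation is therefore equivalent to an odd sub-linear activation of [1].

**Definition 2.** The input is *$\delta$-spread* if all entries of $\mathbb EA_0^\top A_0-I$ have absolute value at most $\delta/4$. A matrix $A$ is *$\delta$-balanced* if, for all $j,k$,

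$$|a_j\cdot a_k-1_{j=k}|\le\delta,\qquad \big||a_j|^2-|a_k|^2\big|\le\delta.$$

The standard Gaussian input, with $\bar X=0$ and $D=0$, is $\delta$-spread for every $\delta$. For an example of low entropy, take $D$ large and let $\bar X$ have nearly orthogonal columns with entries $\pm x_*$, where $F(x_*)=1$.

**Lemma 2 (Balance persists).** *Let $F$ be admissible and let $\delta$ be small enough. There are $c,C>0$ such that the following holds for $d\ge C$, $C\le n\le e^{cd}$, $\ell\le e^{cd}$ and $\delta$-spread inputs. The event $\mathcal E$ that $A_0,\dots,A_\ell$ are all $\delta$-balanced has probability at least $1-e^{-2cd}$.*

This is a finite-width form of the usual local stability calculation [9, 16]. Appendix A gives the proof.

## 3 Entropy changes linearly with depth

**Theorem 3.** *Fix an admissible $F$, a stabilizer $\varepsilon\in[0,1]$, a compact set $\mathcal K$ on which $F'\ne0$, and $\eta>0$. There are $\delta,c,C>0$ with the following property. Suppose that*

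$$d\ge C,\qquad Cd\le n\le e^{cd},\qquad 1\le\ell\le e^{cd},\qquad D\le e^{cd},$$

*that the input is $\delta$-spread, and that the entries of $\bar X$ lie in $\mathcal K$. Put $\ell_*=cn/(d\log d)$.*

*(a) We have*
$$\mathrm{Gap}(H_\ell)\ge-(\kappa+\eta)\min(\ell,\ell_*)-C.$$
*If $\ell+D\le\ell_*$, we also have*
$$\mathrm{Gap}(H_\ell)\ge D-(\kappa+\eta)\ell-C.$$

*(b) If $\varepsilon>0$, then*
$$\mathrm{Gap}(H_\ell)\le\big(D-(\kappa-\eta)\ell\big)_++C.$$

Thus, when $\kappa<0$, the stationary term in (1) cannot be replaced by anything of smaller order than $n/(d\log d)$ in a bound valid throughout this range of depths. When $\kappa>0$ and $\varepsilon>0$, a constant suffices. The next proposition places standard activations on either side, after rescaling them to $\mathbb EF(g)^2=1$.

**Proposition 4.** *Every increasing admissible activation, including tanh, has $\kappa\le-\frac12$. The activation $\sin(\omega x)$ is admissible for all $\omega>0$. It has $\kappa<0$ for $\omega\le2.33$ and $\kappa>0$ for $\omega\ge\sqrt{2e}=2.3316\ldots$*

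*Proof.* For increasing $F$, we have $\mathbb E\log F'(g)=h(F(g))-h(g)\le0$, since $F(g)$ has unit variance. Nondegeneracy is clear for tanh and sine. Tanh has stable variance because $0<xF'(x)<F(x)$ for $x>0$.

For the sine, put $t=e^{-2\omega^2}$. Then $\mathbb E\,gF(g)F'(g)=2\omega^2t/(1-t)<1$. The Fourier series of $\log|\cos|$ gives

$$\kappa=\log\frac{\omega}{\sqrt{2e}}-\frac12\log(1-t)+\sum_{k\ge1}\frac{(-1)^{k+1}t^{k^2}}k.$$

The last two terms are positive, and they total at most $2t$ when $\omega\ge\sqrt2$. The function $\log(\omega/\sqrt{2e})+2t$ increases on $[\sqrt2,\infty)$ and is negative at $2.33$. For $\omega\le\sqrt2$, Jensen's inequality gives $2\kappa\le\log(\omega^2\coth\omega^2)-1<0$. ∎

A tanh network therefore loses entropy at a linear rate even when its input has maximum entropy. Among admissible activations, only non-injective ones can avoid this loss.

## 4 The optimal gap is half a nat

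The next theorem has no upper limit on batch size or depth, and no condition on the data $\bar X$.

**Theorem 5.** *Let $\eta>0$.*

*(a) There is $C=C(\eta)$ such that, for $d\ge C$ and $n\ge Cd$,*
$$\mathrm{Gap}(WA)\ge\tfrac12-\eta$$
*for every random $d\times n$ matrix $A$ independent of $W$ with $0<\mathbb E\|A\|_F^2<\infty$. This covers $H_\ell$ for any activation, normalization and input with this moment condition.*

*(b) For each $\varepsilon\in(0,1]$, there are an odd bounded Lipschitz activation $F$ and a constant $C$ such that*
$$\mathrm{Gap}(H_\ell)\le\tfrac12+\eta$$
*for all $d\ge C$, $n\ge Cd$, $\bar X\in\mathbb R^{d\times n}$, $D\ge0$ and $\ell\ge C+D$.*

The activation in (b) is a triangle wave followed by a truncated Gaussian quantile function. It depends only on $\eta$ and $\varepsilon$.

## 5 Proofs

### 5.1 Proof of Theorem 3(a)

We describe the last $k$ layers to finite precision, which confines each sample to a thin ellipsoid. The description is paid for once, while the saving in volume is gained $n$ times.

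For a matrix $B$ with singular values $\sigma_i$, define

$$\mathcal V_\zeta(B)=\prod_i\max(\sigma_i,\zeta)=\max_{0\le m\le d}\zeta^{d-m}\|\wedge^mB\|.$$

The second expression shows that $\mathcal V_{\zeta\zeta'}(BB')\le\mathcal V_\zeta(B)\mathcal V_{\zeta'}(B')$.

Fix $\zeta\in(0,1)$ and $1\le k\le\ell$. Work on the event $\mathcal E$ of Lemma 2, and write the last $k$ layers as

$$Y_0=X_{\ell-k},\qquad Y_{t+1}=B_tF(Y_t),\qquad Y_k=H_\ell.$$

Here $B_t=V_{\ell-k+t}/\sqrt d$, except that $B_{k-1}=W_{\ell-1}/\sqrt d$. Put $(\bar Y,D')=(\bar X,D)$ if $k=\ell$, and $(\bar Y,D')=(0,0)$ otherwise. In both cases $e^{2D'}\mathbb E\|Y_0-\bar Y\|_F^2\le Cnd$.

**Rounding.** Let $L_t=2M(1+\|B_t\|)$, $L=\prod_tL_t$ and $\lambda=\zeta^{3k}$. Let $r$ be the largest power of two with

$$r\le e^{-D'}\lambda/(2dL^2).$$

Round the entries of $Y_0-\bar Y$ to $r\mathbb Z$, and those of $B_t$ to $r^2\mathbb Z$. Hats denote the rounded quantities and the trajectory they generate.

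For one column, put $e_t=y_t-\hat y_t$, $J_t=B_t\operatorname{diag}F'(y_t)$ and $J=J_{k-1}\cdots J_0$. Write $L_{<t}=\prod_{u<t}L_u$. Since $\|B_t-\hat B_t\|\le dr^2\le r$, induction and Taylor's theorem give

$$|e_t|\le r\sqrt dL_{<t},\qquad |e_{t+1}-\hat J_te_t|\le d^{3/2}r^2L_tL_{<t}^2,\qquad \|J_t-\hat J_t\|\le r\sqrt dL_tL_{<t}.$$

Both $\|J_t\|$ and $\|\hat J_t\|$ are at most $L_t/2$. Telescoping therefore gives

$$|e_k-\hat Je_0|\le2L^2d^{3/2}r^2\le\lambda r\sqrt d,\qquad \|J-\hat J\|\le L^2r\sqrt d\le\lambda.$$

Let $\Gamma=r^2(\hat J\hat J^\top+\lambda^2I)$. The first bound gives $|\Gamma^{-1/2}e_k|\le2\sqrt d$, and the second gives $\mathcal V_\lambda(\hat J)\le2^d\mathcal V_\lambda(J)$. So the negative log-density of $\mathcal N(\hat y_k,\Gamma)$ at $y_k$ is at most

$$d\log r+\log\mathcal V_\lambda(J)+Cd.\tag{2}$$

**A reference density.** Each description $(r,\hat Y_0,\hat B_0,\dots,\hat B_{k-1})$ determines a product of $n$ such Gaussians. We mix these products as follows. Give $r\in\{\frac12,\frac14,\dots\}$ probability $r$. Then give each entry $u$ of $e^{D'}(\hat Y_0-\bar Y)$ and of the $\hat B_t$ a probability proportional to $(1+u^2)^{-1}$ on its grid. The negative log-probability of the actual description is at most

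$$nd\big(\log(1/r)-D'+C\big)+Ce^{2D'}\|Y_0-\bar Y\|_F^2+Ckd^2\log(1/r).\tag{3}$$

Let $\rho$ be the average of this mixture and the standard Gaussian density. We apply $h(H_\ell)\le-\mathbb E\log\rho(H_\ell)$, using (2) and (3) on $\mathcal E$ and the standard Gaussian on $\mathcal E^c$. The terms $nd\log r$ cancel. With $J^{(j)}$ the Jacobian for column $j$, we get

$$h(H_\ell)\le Cnd+\mathbb E1_{\mathcal E}\Big[-ndD'+\sum_j\log\mathcal V_\lambda(J^{(j)})+Ckd^2\log(1/r)\Big].\tag{4}$$

**Expected volume.** Condition on a balanced $A$. Then $s^2$ is a nonnegative combination of $1$ and squared Gaussians, with total weight $1+O(\delta)$. Jensen's inequality gives $\mathbb Es^{-1/2}\le C$. Hence $\mathbb E\log(1+\|V\|)\le C\log d$, and

$$\mathbb E1_{\mathcal E}\log(1/r)\le D'+Ck\log d.$$

For $n\ge\delta^{-2}$ we also have $\|S\|_F\le C\delta$. Thus $(w\cdot a_j/s,s)$ converges in law to $(g,1)$ as $\delta\to0$, uniformly over balanced $A$. Choose $\zeta$ small, then $\delta$ small, then $d$ large. By (G3) and the moment bound on $s$,

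$$\begin{aligned}
d^{-1}\mathbb E\log\mathcal V_\zeta(W/\sqrt d)&\le-\tfrac12+\eta/8,\\
\mathbb E\log\max(1/s,\zeta)&\le\eta/8,\\
\mathbb E\log\max(|F'(w\cdot a_j/s)|,\zeta)&\le\mathbb E\log|F'(g)|+\eta/8.
\end{aligned}$$

Split $\mathcal V_\lambda(J^{(j)})$ into these three kinds of factors. The initial factor $\operatorname{diag}F'(y_0)$ contributes at most $M^d$. Every factor is at least $\zeta^d$. So in each term we may replace $\mathcal E$ by the event that the one relevant $A_t$ is balanced, at a cost $Cd\,\mathbb P(\mathcal E^c)$. Now (4) becomes

$$\frac{h(H_\ell)}{nd}\le C-D'\,\mathbb P(\mathcal E)+k\Big(\kappa+\frac\eta2\Big)+C\frac{kd}n(D'+k\log d).$$

If $k+D'\le\ell_*$ and $c$ is small, the last term is at most $\eta k/2$, and $D'\,\mathbb P(\mathcal E^c)\le1$. Balance also gives $\mathbb E\|H_\ell\|_F^2\ge nd/4$. Therefore

$$\mathrm{Gap}(H_\ell)\ge D'-(\kappa+\eta)k-C.$$

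For the first claim take $k=\lfloor\min(\ell-1,\ell_*)\rfloor$, the case $k=0$ being trivial. For the second take $k=\ell$. ∎

### 5.2 A recursion for conditional densities

In this subsection $\varepsilon>0$. We follow the density of one sample given all the others. The next lemma removes that sample from the batch statistics.

**Lemma 6 (Decoupling).** *Let $|a|\le M$ and $\tau=(1-\varepsilon)/(n\varepsilon)$, and suppose $\beta:=\tau M^2(d+2)\le\frac12$. Form $\widetilde W$ by replacing each row $w$ of $W$ with $\tilde w=w/\sqrt{1+\tau(w\cdot a)^2}$. Then, for every $S^\circ\succeq0$,*

$$\frac{w}{\sqrt{\varepsilon+w^\top S^\circ w+(1-\varepsilon)(w\cdot a)^2/n}}=\frac{\tilde w}{\sqrt{\varepsilon+\tilde w^\top S^\circ\tilde w}}.$$

*The density $\Lambda_a$ of $\widetilde W$ relative to the Gaussian law satisfies $\Lambda_a(\widetilde W)\le e^{\beta\|\widetilde W\|^2}$.*

*Proof.* The identity follows by substitution. Put $y=\tau(w\cdot a)^2$, so that $y/(1+y)=\tau(\tilde w\cdot a)^2$. The inverse map $w=\sqrt{1+y}\,\tilde w$ has Jacobian $(1+y)^{d/2+1}$. On its support, the log-density ratio of one row is therefore

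$$\Big(\frac d2+1\Big)\log(1+y)-\frac y2|\tilde w|^2\le\frac y2\big(d+2-|\tilde w|^2\big).$$

This is nonpositive unless $|\tilde w|^2\le d+2$. In that case $y/(1+y)\le\frac12$, so $y\le2\tau(\tilde w\cdot a)^2$. Summing over rows gives $\log\Lambda_a\le(d+2)\tau|\widetilde Wa|^2\le\beta\|\widetilde W\|^2$. ∎

We also need bounds on normalized weights that do not depend on the dimension. Appendix B proves them.

**Lemma 7 (Marginals).** *Let $S^\circ\succeq0$ with $\operatorname{tr}S^\circ\le M^2$, and let $v=w/\sqrt{\varepsilon+w^\top S^\circ w}$ with $w$ standard Gaussian. Every orthogonal projection of $v$ onto a line or plane has density at most $Ce^{-c|y|^2}$. On a line, the density is Lipschitz on $\{|y|\ge y_0\}$ for each $y_0>0$. The constants depend only on $\varepsilon$, $M$ and, for the last claim, $y_0$.*

To prove both upper bounds together, write $F=\psi\circ\phi$, with $|\psi|\le M$ and $\psi'\ge1$ on an interval $I$ containing the range of $\phi$. In Section 5.3, $\phi=F$ and $\psi$ is the identity. In Section 5.4, $\phi$ is a triangle wave and $\psi$ is smooth. In both cases $\phi$ is Lipschitz, and it is $C^1$ with nonzero derivative on an open set of full measure.

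Fix a sample $j$. Let $z_t\in I^d$ be column $j$ of $\phi(X_t)$, and put $a(z)=\psi(z)/\sqrt d$. At layer $t$, apply Lemma 6 with

$$a=a(z_t),\qquad S^\circ=\frac{1-\varepsilon}n\sum_{k\ne j}a_ka_k^\top.$$

Let $\mathcal G_t$ be generated by the other input columns and by $\widetilde W_0,\dots,\widetilde W_{t-1}$. By Lemma 6 and induction, **all columns of $X_t$ other than $j$ are $\mathcal G_t$-measurable.** The chain rule gives

$$h(\phi(X_t))\ge\sum_jh\big(z_t^{(j)}\mid\mathcal G_t^{(j)}\big).\tag{5}$$

Conditioning on $W_t$, and using (G2) with Jensen's inequality, also gives

$$\mathrm{Gap}(H_{t+1})\le\mathrm{Gap}(F(X_t))+\tfrac12+C(\log d)/d.\tag{6}$$

Let $\mathcal Z_t\subset I^d$ be $\mathcal G_t$-measurable sets. Let $f_t$ be the conditional sub-density of $z_t$ given $\mathcal G_t$, on the event that $z_u\in\mathcal Z_u$ for all $u<t$. Fix $0<\theta\le\frac16$, $0<\eta\le\frac14$ and $\lambda>0$, and set

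$$p=1+\theta,\qquad q=p/\theta,\qquad m_t=\mathbb E\|f_t\|_p,\qquad r^2=\varepsilon\eta\theta/\lambda,$$

$$\nu_\lambda(x)=\sum_{x':\,\phi(x')=\phi(x)}e^{-\lambda(|x|-|x'|)^2}.$$

Call $z,z'$ *near* if $\min_\pm|a(z)\pm a(z')|\le r$, and *far* otherwise. From here on, $\mathbb E_w$ averages over a fresh Gaussian row $w$, with

$$s^2=\varepsilon+w^\top S^\circ w,\qquad x=w\cdot a(z)/s,\qquad x'=w\cdot a(z')/s.$$

**Lemma 8 (One layer).** *Let $\mu\ge0$ be locally integrable with $\mu\circ\phi>0$ almost everywhere, and put $\mu_\iota(y)=\int_{y-\iota}^{y+\iota}\mu$. Suppose that, almost surely, the following bounds hold for all $z\in\mathcal Z_t$, all $z'\in\mathcal Z_t$ far from $z$, and all $\iota>0$:*

$$\mathbb E_w\,\nu_\lambda(x)^3\Big(\frac s{|\phi'(x)|}\Big)^{3\theta}\le e^{3\theta\gamma},\qquad
\mathbb E_w\frac{1\{|\phi(x)-\phi(x')|\le\iota\}}{\mu_\iota(\phi(x))}\le\Theta,\qquad
\mathbb E_w\,\mu(\phi(x))^{2\theta}\le\Xi^{2\theta}.$$

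*Then, for $d\ge C$ and $n\ge Cd$, with $C=C(\varepsilon,M,\eta,\theta)$,*

$$m_{t+1}\le e^{(\gamma+1/2+18\eta)d/q}\,m_t+(e^\eta\Theta\,\Xi)^{d/q}.$$

*Proof.* Condition on $\mathcal G_t$ and put $f=1_{\mathcal Z_t}f_t$. For a weight matrix $W$, let $V$ have rows $w_i/s_i$, and let $\Phi(z)=\phi(Va(z))$. Its Jacobian satisfies

$$J(z):=|\det D\Phi(z)|\ge|\det(W/\sqrt d)|\prod_i\frac{|\phi'(x_i)|}{s_i}.$$

The pushforward of $f$ has density $\mathcal Lf(y)=\sum_{\Phi(z)=y}f(z)/J(z)$.

By Bayes' formula, $f_{t+1}=\mathcal L(\Lambda_{a(\cdot)}f)/\bar\Lambda$, evaluated at $\widetilde W_t$. Here $\bar\Lambda$ is the conditional density of $\widetilde W_t$ relative to the Gaussian law. It cancels when we average $\|f_{t+1}\|_p$. Lemma 6, Hölder's inequality and (G1) then give

$$\mathbb E\big[\|f_{t+1}\|_p\mid\mathcal G_t\big]\le\mathbb E_W\big[e^{\beta\|W\|^2}\|\mathcal Lf\|_p\big]\le e^{\eta d/q}\big(\mathbb E_W\|\mathcal Lf\|_p^p\big)^{1/p},\tag{7}$$

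once $n/d$ is so large that $16q\beta\le\eta$.

Split $\mathcal Lf(\Phi(z))=P(z)+R(z)$ into the contributions of preimages near $z$ and far from $z$. Then

$$\|\mathcal Lf\|_p^p=\int f\,(P+R)^\theta\le\int fP^\theta+\int fR^\theta.$$

*Near preimages.* On a fiber of $\Phi$, put $u=f/J$ and let $\deg(z)$ count the points near $z$. Nearness is symmetric, and $uu'^\theta+u'u^\theta\le u^p+u'^p$. Hence

$$\sum_zu(z)\Big(\sum_{z'\text{ near }z}u(z')\Big)^\theta\le\sum_{z,z'\text{ near}}u(z)u(z')^\theta\le\sum_zu(z)^p\deg(z).$$

Integrating over fibers gives $\int fP^\theta\le\int f^pJ^{-\theta}\deg$. Near points satisfy $\sum_i(|x_i|-|x_i'|)^2\le r^2\|W\|^2/\varepsilon$, and $z\mapsto Va(z)$ is injective. Therefore

$$\deg(z)\le e^{\eta\theta\|W\|^2}\prod_i\nu_\lambda(x_i).$$

Apply Hölder's inequality with three equal exponents to the exponential, the determinant and the product over the independent rows. By (G1) and (G2), for large $d$,

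$$\mathbb E_W\int fP^\theta\le e^{\theta d(\gamma+1/2+17\eta)}\|f\|_p^p.\tag{8}$$

*Far preimages.* Put $\Pi(z)=\prod_i\mu(\Phi_i(z))$. For almost every $z$, each preimage of $\Phi(z)$ is a regular point of $\Phi$ and a Lebesgue point of $f$. Being far is an open condition. Lebesgue differentiation thus gives, for almost every $z$,

$$\frac{R(z)}{\Pi(z)}\le\liminf_{\iota\downarrow0}\int_{z'\text{ far from }z}f(z')\prod_i\frac{1\{|\Phi_i(z)-\Phi_i(z')|\le\iota\}}{\mu_\iota(\Phi_i(z))}\,dz'.$$

By Fatou's lemma and independence of the rows, $\mathbb E_W\int fR/\Pi\le\Theta^d$. Since $\theta/(1-\theta)\le2\theta$, Hölder's inequality gives

$$\mathbb E_W\int fR^\theta\le\Theta^{\theta d}\Big(\mathbb E_W\int f\,\Pi^{\theta/(1-\theta)}\Big)^{1-\theta}\le(\Theta\,\Xi)^{\theta d}.\tag{9}$$

Insert (8) and (9) into (7), use subadditivity of the $p$-th root, and take expectations. ∎

It remains to pass from norms to entropy. For a sub-density $f$ of mass $b$, Jensen's inequality gives $\int f\log f\le qb\log(\|f\|_p/b)$. If $f$ is random with mean mass $\bar b$, the log-sum inequality then gives

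$$\mathbb E\int f\log f\le q\bar b\log\big(\mathbb E\|f\|_p/\bar b\big)\le q\bar b\log\mathbb E\|f\|_p+q.\tag{10}$$

### 5.3 Proof of Theorem 3(b)

Take $\phi=F$, and let $\mathcal Z_t$ be the set of values of $z_t$ for which $A_t$ is $\delta$-balanced. We may assume $\eta\le\frac14$.

**Density bounds.** Lemma 7 gives $c_0=c_0(\varepsilon,M)\in(0,\frac18]$ with the following properties.

1. For $z\in\mathcal Z_t$, the density of $x$ is at most $Ce^{-c_0x^2}$.
2. For arbitrary $z$, the same bound holds outside any fixed neighborhood of $0$.
3. If $\delta\le r^2/8$ and $z,z'\in\mathcal Z_t$ are far, the density of $(x,x')$ is at most $C_re^{-c_0(x^2+x'^2)}$.

For the third property, note that the Gram matrix of $a(z),a(z')$ has eigenvalues in $[r^2/4,3]$.

**Parameters.** Choose $\theta\le\frac16$ so small that

$$\int|F'|^{-6\theta}e^{-c_0x^2/2}dx<\infty,\qquad \frac1{3\theta}\log\mathbb E|F'(g)|^{-3\theta}\le-\mathbb E\log|F'(g)|+\eta.$$

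Each $\nu_\lambda$ is bounded, by nondegeneracy. As $\lambda\to\infty$, it decreases to $1$ wherever $F\ne0$, because $F$ is odd.

For fixed $\lambda$, let $\delta\to0$ with $n\ge\delta^{-2}$. Uniformly over $\mathcal Z_t$, the variable $x$ tends to $g$ in law and $s^{3\theta}$ tends to $1$ in $L^2$. The function $\nu_\lambda^3|F'|^{-3\theta}$ can be approximated in $L^2(e^{-c_0x^2}dx)$ by bounded continuous functions. By property 1, the first expectation in Lemma 8 therefore tends to $\mathbb E\nu_\lambda(g)^3|F'(g)|^{-3\theta}$. Choosing $\lambda$ large and then $\delta$ small, we may take

$$\gamma=-\mathbb E\log|F'(g)|+2\eta.$$

Let $\mu$ be the density of $F(g/\sqrt{2c_0})$. If $y,y'$ are independent with density $\mu$, then $\mathbb E[1\{|y-y'|\le\iota\}/\mu_\iota(y)]=1$. Property 3 therefore gives $\Theta\le C$.

For a density $\varrho$ and $0<u\le2\theta$, bounded multiplicity and a change of variables give

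$$\|F_*\varrho\|_{1+u}\le C\sum_{k\in\mathbb Z}\Big(\int_k^{k+1}\varrho^{1+u}|F'|^{-u}\Big)^{1/(1+u)},\tag{11}$$

where $F_*\varrho$ is the pushforward density. The right side is bounded if $\varrho\le Ce^{-c_0x^2}$. Hence $\mu\in L^{1+2\theta}$, and property 1 gives $\Xi\le C$.

**Initial density.** Let $\varrho$ be the density of an input entry. On an interval of fixed length around its mean, $|F'|$ is bounded below and $\varrho\le e^D$. Outside that interval, $\varrho\le Ce^{-x^2/8}$. Applying (11) to both parts gives $\|F_*\varrho\|_p\le Ce^{D/q}$. Thus $q\log m_0\le d(C+D)$.

**Iteration.** Lemma 8 now reads

$$m_{t+1}\le e^{-(\kappa-20\eta)d/q}m_t+e^{Cd/q}.$$

Since $t\le e^{cd}$, it follows that

$$q\log m_t\le d\big[(D-(\kappa-20\eta)t)_++C\big].\tag{12}$$

We must also account for unbalanced trajectories. Let $f_t^{\rm all}$ be the full conditional density of $z_t$. Apply Lemma 8 with $\mathcal Z_t=I^d$, and with $\lambda$ chosen so that $r=2M$. There are then no far pairs, so only the first hypothesis is needed. It holds with $\gamma\le C$, by property 2 and $F'(0)\ne0$. Hence

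$$q\log\mathbb E\|f_t^{\rm all}\|_p\le Cd(1+D+t).$$

The remainder $f_t^{\rm all}-f_t$ has mean mass at most $e^{-2cd}$, by Lemma 2. Its contribution to (10) is therefore at most $C$. Combining (10), (12) and the inequality $(u+v)\log(u+v)\le u\log u+v\log v+(u+v)\log2$, we obtain

$$-h(z_t\mid\mathcal G_t)\le d\big[(D-(\kappa-20\eta)t)_++C\big].$$

Apply (5) and (6) with $t=\ell-1$, and replace $\eta$ by $\eta/20$. ∎

### 5.4 Proof of Theorem 5

**Part (a).** Rescale $A$ so that $\Sigma=\mathbb EAA^\top/n$ has trace one. Write $W=\sqrt{1-t}\,W'+\sqrt t\,W''$ with independent Gaussian matrices. By data processing, the mutual information between $W'$ and $WA$ is at most $\frac{d^2}2\log(1/t)$.

Given $W'$, the columns of $WA$ have average second-moment matrix $(1-t)W'\Sigma W'^\top+tI$. The Gaussian maximum entropy bound gives

$$h(WA\mid W')\le\frac n2\,\mathbb E\log\det\big(2\pi e\,(W'\Sigma W'^\top+tI)\big).$$

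The right side is concave in $\Sigma$ and invariant under orthogonal conjugation, so it is largest at $\Sigma=I/d$. Therefore

$$\mathrm{Gap}(WA)\ge-\frac1{2d}\mathbb E\log\det(WW^\top/d+tI)-\frac d{2n}\log\frac1t.$$

By (G3), it suffices to choose $t$ small and then $d$ and $n/d$ large.

**Part (b).** Let $T$ be the 4-periodic function equal to $y$ on $[-1,1]$ and to $2-y$ on $[1,3]$. Let $U$ be uniform on $I=[-1,1]$. Let $\psi$ be the increasing map for which $\psi(U)$ is a standard Gaussian conditioned to lie in $[-M,M]$. For large $M$ we have $\psi'\ge1$ and $\mathrm{Gap}(\psi(U))\le\eta/2$. Fix such an $M$, and set

$$\phi(x)=T(bx),\qquad F=\psi\circ\phi,$$

with $b\ge1$ chosen below. We apply Lemma 8 with $\mathcal Z_t=I^d$, $\theta=\frac16$, $\mu\equiv1$ and $\Xi=1$, and with a small $\eta'$ in place of $\eta$.

For a unit vector $e$ and $v$ as in Lemma 7, consider the density of $\sigma\,v\cdot e$ modulo 4. It is one quarter of a Riemann sum, of mesh $4/\sigma$, for the density of $v\cdot e$. By Lemma 7 these sums converge uniformly to $1$. So there is $K$, independent of $d$, $S^\circ$ and $e$, such that this periodic density is at most $e^{\eta'}/4$ for $\sigma\ge K$.

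Take $r=K/b$. If $|\phi(x)-\phi(x')|\le\iota$, then either $b(x-x')$ is within $\iota$ of $4\mathbb Z$, or $b(x+x')$ is within $\iota$ of $2+4\mathbb Z$. For a far pair, each event has probability at most $\iota e^{\eta'}/2$. Since $\mu_\iota=2\iota$, we may take $\Theta=e^{\eta'}/2$.

Here $\lambda$ is a fixed multiple of $b^2$, so $\nu_\lambda$ is bounded independently of $b$. Since $|\phi'|=b$, we get $\gamma\le C-\log b$. Fix $b$ so large that Lemma 8 gives

$$m_{t+1}\le e^{-d/q}m_t+(e^{2\eta'}/2)^{d/q}.$$

For any $\bar X$, the entries of $z_0$ are independent with densities at most $Ce^D$. Thus $m_0\le(Ce^D)^{d/q}$. For $t\ge C+D$ and large $d$, we obtain $m_t\le3(e^{2\eta'}/2)^{d/q}$. By (5) and (10),

$$h(\phi(X_t))\ge nd(\log2-3\eta').$$

By subadditivity and concavity of entropy, a uniformly chosen entry of $\phi(X_t)$ has relative entropy at most $3\eta'$ with respect to $U$. By Pinsker's inequality, the expectations of $\psi^2$ and $\log\psi'$ at that entry are within $C_M\sqrt{\eta'}$ of their values at $U$. Changing variables by $\psi$ gives

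$$\mathrm{Gap}(F(X_t))\le\mathrm{Gap}(\psi(U))+3\eta'+C_M\sqrt{\eta'}.$$

With $\eta'$ small in terms of $M$ and $\eta$, the claim follows from (6). ∎

## 6 Discussion

Under the hypotheses of Theorem 3, entropy maximization up to a constant is decided by the volume exponent of the activation. The exponent does not depend on $\varepsilon$, and the case $\varepsilon=1$ is a network without normalization. In this regime, entropy is restored by an activation that expands volume and folds it back into a bounded set.

Several cases remain open. The constants in our upper bounds depend on $\varepsilon$, and Lemma 6 is unavailable at $\varepsilon=0$, so for the exact normalization of [1] we prove only the lower bounds. We do not treat mean subtraction, or upper bounds for noiseless inputs. We also do not decide whether the gap is bounded at $\kappa=0$, or where it saturates when $\kappa<0$.

## Appendix

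### A Proof of Lemma 2

Let $A$ be $\delta$-balanced with $n\ge\delta^{-2}$, and let $S$ and $s$ be as in Section 2.3. Expanding in inner products of columns gives

$$\|S\|_F^2\le C\delta^2,\qquad |a_j^\top Sa_k|\le C\delta^2.$$

Put $\sigma^2=\varepsilon+(1-\varepsilon)\operatorname{tr}S$ and $\Delta=s^2-\sigma^2$. Let $P$ be the orthogonal projection onto the span of $a_j,a_k$. Then $\|PSP\|\le C\delta^2$, so

$$|\mathbb E[\Delta\mid Pw]|\le C\delta^2(1+|Pw|^2),\qquad \mathbb E\Delta^4\le C\delta^4.$$

Expand $F(w\cdot a_j/s)F(w\cdot a_k/s)$ to first order in $\Delta$. The remainder is at most $C(1+|Pw|^2)\Delta^2$. This follows from Taylor's theorem when $|\Delta|\le\frac12$, and from boundedness of $F$ otherwise. The expected entries of the next Gram matrix are therefore

$$\mathbb EF(w\cdot a_j/\sigma)F(w\cdot a_k/\sigma)+O(\delta^2).$$

For $j=k$, this equals $1+\alpha(|a_j|^2-\sigma^2)+O(\delta^2)$, where $\alpha=\mathbb E\,gF(g)F'(g)$ and $|\alpha|<1$. Balance gives

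$$\big||a_j|^2-\sigma^2\big|\le\varepsilon\big||a_j|^2-1\big|+(1-\varepsilon)\big||a_j|^2-\operatorname{tr}S\big|\le\delta.$$

Two diagonal entries differ by $\alpha(|a_j|^2-|a_k|^2)+O(\delta^2)$.

For $j\ne k$, the Hermite expansion of the odd function $F$ gives $(\mathbb E\,gF(g))^2\,a_j\cdot a_k+O(\delta^2)$. The coefficient is less than one by Cauchy–Schwarz, since $F$ is not linear.

For small $\delta$, the expected Gram matrix thus satisfies the balance inequalities with $(1-c')\delta$ in place of $\delta$. Each entry is an average of $d$ independent bounded variables. By Hoeffding's inequality, balance fails at the next layer with probability at most $2n^2e^{-c''\delta^2d}$. The same bound holds for $A_0$, because the input is $\delta$-spread. A union bound over layers proves the lemma for small $c$. ∎

### B Proof of Lemma 7

Fix a unit vector $e$. Put $\xi=w\cdot e$, $s^2=\varepsilon+w^\top S^\circ w$ and $Y=\xi/s$. For an even weight $\chi\ge0$, let $f_\chi$ denote the density of the measure $\mathbb E[\chi(\xi);Y\in dy]$. The two steps below also show that it exists. Let $m\in\{0,1\}$.

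**Small values.** Condition on the component of $w$ orthogonal to $e$, and let $s_0$ be the value of $s$ at $\xi=0$. We have $|\partial_\xi s|\le M$. For $|y|\le1/(2M)$, the equation $\xi=ys$ therefore has exactly one root. At that root,

$$s\le2s_0,\qquad \partial_\xi Y=(1-y\,\partial_\xi s)/s\ge1/(4s_0).$$

Since $\mathbb Es_0^2\le1+M^2$, we obtain

$$f_{|\xi|^m}(y)\le C|y|^m\qquad(|y|\le1/(2M)).\tag{13}$$

**Other values.** Put $Q_\lambda=\lambda\xi^2-w^\top S^\circ w$ and $\Psi(\lambda)=\mathbb E[\chi(\xi);Q_\lambda>\varepsilon]$. For $y>0$,

$$\mathbb E[\chi(\xi);|Y|>y]=\Psi(y^{-2}).$$

Let $k_i(t)$ be the density of $\mathbb E[\chi(\xi)\xi^{2i};Q_\lambda\in dt]$ on $t>0$. The form $Q_\lambda$ has at most one positive eigenvalue. If it has none, then $k_i=0$. Otherwise write

$$Q_\lambda=\lambda_+g^2-R,\qquad \xi=\alpha g+\xi'.$$

Here $R\ge0$, $|\alpha|\le1$, the pair $(R,\xi')$ is independent of $g$, and $\xi'$ is Gaussian with variance at most one. Put $u=\sqrt{(t+R)/\lambda_+}$ and $\xi_\pm=\xi'\pm\alpha u$. Changing variables in $g$ gives

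$$k_i(t)=\mathbb E\sum_\pm\chi(\xi_\pm)\,\xi_\pm^{2i}\,\frac{ue^{-u^2/2}}{2\sqrt{2\pi}\,(t+R)}.$$

If $\chi(\xi)\le|\xi|^me^{\xi^2/8}$, this gives $k_1(t)\le C/t$, because $\xi_\pm^2/8\le\xi'^2/4+u^2/4$. If $\chi=1$, differentiating with $\partial_tu=u/(2(t+R))$ gives $|k_2'(t)|\le C/t^2$.

Replace the indicator in $\Psi$ by a smooth increasing function $\vartheta$ that rises from $0$ to $1$ on $[\varepsilon,\varepsilon+\iota]$. The first two derivatives in $\lambda$ become $\int\vartheta'k_1$ and $-\int\vartheta'k_2'$, and the bounds on them are uniform in $\iota$. Letting $\iota\downarrow0$ shows that $\Psi$ is $C$-Lipschitz, and that $\Psi'$ is $C$-Lipschitz when $\chi=1$.

By symmetry, $f_\chi(y)=|y|^{-3}\Psi'(y^{-2})$. This proves the Lipschitz claim. Taking $\chi(\xi)=|\xi|^me^{\xi^2/8}$ and using $\xi^2\ge\varepsilon Y^2$, we also get

$$f_{|\xi|^m}(y)\le C|y|^{-3}e^{-\varepsilon y^2/8}.\tag{14}$$

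With $m=0$, the bounds (13) and (14) prove the claim for lines.

**Planes.** Condition on the direction $e$ of the projection of $w$ onto the plane. This direction is uniform, and the radius has density $\xi e^{-\xi^2/2}$ on $\xi>0$. On the span of $e$ and the orthogonal complement of the plane, we are in the preceding setting with weight $\sqrt{2\pi}\,|\xi|$. The planar density at $ye$, for $y>0$, is therefore $f_{|\xi|}(y)/(\sqrt{2\pi}\,y)$. The bounds (13) and (14) with $m=1$ complete the proof. ∎
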